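# On the star forest polytope for cactus graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star forest polytope $SFP(G)$ of a graph $G=(V,E)$ is the convex hull of the incidence vectors of its star forests. Complete linear descriptions are known for trees and cycles, and a description by $M$-cactus inequalities has been stated for 4-cactus graphs. We show that this last statement fails on a graph with four nodes.

We then introduce the *labelled inequalities*, which are valid for every graph. Together with the non-negativity inequalities, they describe $SFP(G)$ for every cactus graph, and more generally whenever each block of $G$ is a cycle or has at most four nodes. Integer labels up to $2^{27|E|}$ suffice, although the resulting system contains redundant inequalities. When all cycles are triangles, we list the facets exactly. In contrast, every finite list of positive integers occurs, up to scaling, among the coefficients of a facet for some 4-cactus graph, and exponentially large labels are necessary.

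**Keywords:** Star forest · Polyhedral combinatorics · Cactus graph · Complete description

## 1 Introduction

A *star forest* of an undirected graph $G=(V,E)$ is a set of edges forming node-disjoint stars. Given non-negative edge weights, the Maximum Weight Star Forest Problem (MWSFP) asks for a heaviest star forest. The problem is NP-hard, and it has applications to the alignment of genomic sequences [8].

On the algorithmic side, Nguyen et al. [8] gave approximation algorithms and solved the MWSFP on trees. Nguyen [10] obtained a linear time algorithm for *cactus graphs*, in which every edge lies in at most one cycle.

Less is known about the polytope $SFP(G)$. Aïder et al. [1] described it for trees and cycles. The closest work to ours is that of Nguyen, Nguyen, Nguyen and Vu [9] on *4-cactus graphs*, the cactus graphs whose cycles have length at most four. Their main theorem [9, Theorem 3] states that the non-negativity and $M$-cactus inequalities describe $SFP(G)$ for this class. For the related dominating set polytope, Baïou and Barahona [3] gave an extended formulation on cactus graphs through facility location. One-node cutsets and the complicated facets they produce are studied in [5,6]. Aprile and Ferrarini [2] described the strong total cover polytope of *triangular cactus graphs*, in which all cycles are triangles.

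We first observe that the theorem of [9] is false as stated (Proposition 1). Our main result, Theorem 2, gives a correct description in the edge variables with no restriction on the cycle lengths. It also allows the blocks $K_4$ and $K_4-e$. The inequalities carry integer labels, and two further results show when such labels are needed. For triangular cactus graphs, the facets are assembled from six fixed pieces (Theorem 3). For 4-cactus graphs, arbitrary coefficient ratios occur, and our bound on the labels is optimal up to the constant in the exponent (Theorem 4).

Section 2 introduces the inequalities, and Section 3 proves that they are complete. Section 4 studies the facets for short cycles, and Section 5 concludes.

We end this section with notation. Graphs are simple and have no isolated nodes, and $m=|E|$. A *block* is a bridge or a maximal 2-connected subgraph. A *star of a block $B$* is a pair $S=(v,L)$, where $v$ is the *center* and $L$ is a non-empty set of neighbors of $v$ in $B$, the *leaves*. It is *full* if $L$ contains all these neighbors. A *packing* of $B$ is a set of node-disjoint stars of $B$. For a vector $a$ on nodes, $a(S)$ and $a(B)$ denote sums over the nodes of $S$ and $B$. For a vector $w$ on edges, $w(S)$ is the sum over the edges of $S$.

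In a star forest $F$ we choose a center in each component, counting isolated nodes as centers. All other nodes are leaves. The edges of $F$ in a block $B$ then form a packing $F_B$.

The polytope $SFP(G)$ is full dimensional and down-monotone. Hence every facet other than a non-negativity inequality, which we call a *nontrivial* facet, has the form $w^tx\le b$ with $w\ge0$ and $b>0$. We also use the following standard fact.

**(F)** If a facet-defining inequality is a sum of valid inequalities, then each summand is a non-negative multiple of it.

## 2 Valid inequalities for $SFP(G)$: labelled inequalities

In this section $G$ is an arbitrary graph.

**Definition 1.** (Term) A *term* of a block $B$ consists of a vector $\theta\in\mathbb R_+^{V(B)}$, numbers $\mu,\nu\ge0$ and an integer $p\ge0$ such that
$$\theta(B)\le \mu p+\nu(p+1). \tag{1}$$
It assigns to each star $S$ of $B$ the value
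$$h(S)=\max\{0,\ \min\{\mu,\ \theta(S)-\nu\}\}.$$

We add the index $B$ when several blocks are involved. Terms are a weighted form of the clique family inequalities of Ben Rebea and Oriolo [11].

**Lemma 1.** *Every packing $\mathcal P$ of $B$ satisfies $\sum_{S\in\mathcal P}h(S)\le\mu p$.*

*Proof.* Let $N$ be the number of stars of $\mathcal P$ with $h(S)>0$. If $N\le p$, the sum is at most $\mu p$. Otherwise it is at most $\theta(B)-\nu(p+1)\le\mu p$. □

**Definition 2.** (Labelled inequality) A *labelling* of $G$ consists of one term for each block and a number $\beta_{uv}\ge0$ for each *arc*, that is, each ordered pair $(u,v)$ of adjacent nodes. For a star $S=(v,L)$, let $\beta(S)=\sum_{u\in L}\beta_{uv}$. Set
$$\alpha_v=\sum_{B\ni v}\max\Big\{0,\ \max_{S}\big(\beta(S)-h_B(S)\big)\Big\}, \tag{2}$$
where $S$ ranges over the stars of $B$ with center $v$. The *labelled inequality* is
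$$\sum_{uv\in E}\min\{\alpha_u+\beta_{uv},\ \alpha_v+\beta_{vu}\}\,x_{uv}\ \le\ \alpha(V)+\sum_B\mu_Bp_B. \tag{3}$$

If all terms are zero, then $\alpha_v=\sum_u\beta_{uv}$. In that case $(\alpha,\beta)$ are the usual dual variables of a facility location relaxation, as in [3].

**Definition 3.** (Certificate) A *certificate* for an inequality $w^tx\le b$ consists of a term for each block and non-negative numbers $\alpha_v$ for $v\in V$ and $\sigma_{v,B}$ for $v\in B$, such that

- (C1) $w(S)\le\alpha(L)+\sigma_{v,B}+h_B(S)$ for every star $S=(v,L)$ of every block $B$;
- (C2) $\sum_{B\ni v}\sigma_{v,B}\le\alpha_v$ for every node $v$;
- (C3) $\alpha(V)+\sum_B\mu_Bp_B\le b$.

**Theorem 1.** *Every inequality with a certificate is valid for $SFP(G)$. In particular, the labelled inequalities are valid.*

*Proof.* Let $F$ be a star forest, and add (C1) over the stars of all packings $F_B$. A leaf $u$ contributes $\alpha_u$ once. A center $v$ contributes at most $\alpha_v$, by (C2). Lemma 1 and (C3) then give $w(F)\le b$. For (3), take $\sigma_{v,B}$ to be the summand of $B$ in (2). □

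For example, let $G$ be a tree in which every non-pendant node has exactly one pendant neighbor. Put $\beta=1$ on the arcs leaving pendant nodes, and set all other labels to zero. This gives the $M$-tree inequality of [1]. On a cycle of length $3p+1$, the labels $\beta\equiv1$, $\theta\equiv1$, $\mu=2$, $\nu=1$ give $x(E)\le2p$. The next example is not an $M$-cactus inequality.

**Proposition 1.** *Let $G$ be the triangle $uvz$ with a pendant edge $zz'$. Then*
$$x_{zz'}+x_{zu}+x_{zv}+2x_{uv}\le3 \tag{4}$$
*defines a facet of $SFP(G)$. Consequently, the non-negativity and $M$-cactus inequalities do not describe $SFP(G)$ for this 4-cactus graph.*

*Proof.* Take $\beta_{z'z}=\beta_{uv}=\beta_{vu}=1$ and all other labels zero. This gives (4), which is therefore valid. The star forests $\{zz',zu,zv\}$, $\{uv,zz'\}$, $\{uv,zu\}$ and $\{uv,zv\}$ are tight, and their incidence vectors are linearly independent. Thus every description of $SFP(G)$ contains a multiple of (4). All $M$-cactus inequalities have coefficients in $\{0,1\}$, so none is such a multiple. □

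## 3 Complete description of $SFP(G)$ in cactus graphs

We start with a single block. The next lemma shows that node prices and just one term certify an optimal packing, whatever the weights. Fixing the number of stars in its proof is an idea of Bartholdi, Orlin and Ratliff [4], which Eisenbrand et al. [7] used to describe the stable set polytope of quasi-line graphs.

**Lemma 2.** *Let $B$ be a block that is a cycle or has at most four nodes. Give each star $S$ of $B$ a real weight $c(S)$, and let $r$ be the maximum weight of a packing. Then there are $A\in\mathbb R_+^{V(B)}$ and a term with $p\le|V(B)|/2$ such that*
$$c(S)\le A(S)+h(S)\ \text{ for all }S,\qquad A(B)+\mu p\le r.$$

*Proof.* We consider two cases.

*Case 1. $B$ has at most four nodes.* Take $A=0$, $\mu=r$ and $p=1$. If $B$ has at most three nodes, then $\theta\equiv r$ and $\nu=r$ give $h\equiv r$, as required.

Otherwise, call the nodes $1,2,3,4$. Let $c_{ij}$ be the maximum of $0$ and the weights of the stars with node set $\{i,j\}$. The equations $\varepsilon_1+\varepsilon_j=c_{1j}$ for $j=2,3,4$ and $\varepsilon(B)=r$ have a real solution. Complementary pairs satisfy $c_{ij}+c_{kl}\le r$, so $\varepsilon_i+\varepsilon_j\ge c_{ij}$ for all six pairs. Put $\theta_i=M+\varepsilon_i$ and $\nu=2M$ with $M$ large. Then (1) holds with equality, stars on $\{i,j\}$ have $h\ge c_{ij}$, and larger stars have $h=r$.

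*Case 2. $B$ is a cycle with nodes $\mathbb Z_k$, where $k\ge5$.*

*Step 1: subtracting prices.* For $A\ge0$, let $r_A$ be the optimum for the weights $c(S)-A(S)$. Choose $A$ maximizing $A(B)$ in the non-empty compact set $\{A\ge0: A(B)+r_A\le r\}$. If some node were covered by every packing attaining $r_A$, we could raise its price slightly and remain in this set.

Replace $c(S)$ by $c(S)-A(S)$ and $r$ by $r_A$. Now every node is missed by some optimal packing, and it remains to find a term with $c\le h$ and $\mu p\le r$. Discard the stars of non-positive weight. If none remains, the zero term works.

*Step 2: two dual solutions.* Let $P$ be the set of vectors $y\ge0$ on the remaining stars with $\sum_{S\ni v}y_S\le1$ for all $v$. Write $|y|=\sum_Sy_S$. We claim that $c^ty\le r$ whenever $y\in P$ and $|y|$ is an integer.

This is clear if $|y|=0$. Otherwise, order the stars cyclically by their midpoints on the cycle, so that the stars containing a given node are consecutive. In this order, lay half-open intervals of lengths $y_S$ around a circle of length $|y|$. Place $|y|$ points at unit spacing with a uniformly random offset, and select the stars whose intervals contain a point. The selected stars form a packing, and $S$ is selected with probability $y_S$. This proves the claim.

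Let $y^*$ maximize $c^ty$ over $P$, and put $p=\lfloor|y^*|\rfloor\le k/2$. Suppose $y\in P$ has $|y|\le p$ or $|y|\ge p+1$. The segment from $y$ to $y^*$ contains a point with integral sum and weight at least $c^ty$, so $c^ty\le r$. Applying linear programming duality to these two regions gives $\pi,\theta\ge0$ and $\mu,\nu\ge0$ with
$$c(S)\le\pi(S)+\mu,\qquad \pi(B)+\mu p=r, \tag{5}$$
$$c(S)\le\theta(S)-\nu,\qquad \theta(B)-\nu(p+1)=r \tag{6}$$
for all remaining stars $S$. If the second region is empty, its dual is feasible and unbounded, which suffices. The equalities are obtained by raising entries of $\pi$ and $\theta$. If $\pi=0$, then $(\theta,\mu,\nu,p)$ is the required term.

*Step 3: proof that $\pi=0$.* Call a node $v$ *negative* if $\pi_v>0$, and *positive* if $\theta_v>0$. Positive nodes exist by (6). Call an optimal packing *small* if it has at most $p$ stars, and *large* otherwise. Put $\delta=\theta-\pi$ and $Q=\mu+\nu$, so that $\delta(B)=pQ+\nu$. Complementary slackness in (5) and (6) gives the following.

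- A small packing covers every negative node, and its stars satisfy $\delta(S)\ge Q$. It has exactly $p$ stars if $\mu>0$.
- A large packing covers every positive node, and its stars satisfy $\delta(S)\le Q$.

By Step 1, no node is both positive and negative. Moreover, each positive node is missed by a small packing, and each negative node by a large one.

Suppose that a negative node exists. Then $\mu>0$, since otherwise (5) would force every optimal packing to cover it. If $u$ is positive, a small packing missing $u$ gives $\delta(B)\ge pQ+\delta_u$. Hence $\delta_u\le\nu<Q$, and every star of a small packing contains at least two positive nodes. It follows that:

$(*)$ A small packing covers each negative node by a three-node star whose other two nodes are positive.

Let $v$ be negative. By $(*)$ it has a positive neighbor, say $v-1$. A small packing missing $v-1$ contains the star on $\{v,v+1,v+2\}$. So $v+1$ and $v+2$ are positive, and $\delta_{v+1}+\delta_{v+2}>Q$. A large packing missing $v$ covers $v+1$ by a star with $\delta(S)\le Q$. This star must be the one on $\{v+1,v+2,v+3\}$, and $v+3$ must be negative.

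Repeating the argument, we find that $3$ divides $k$ and that exactly every third node is negative. By $(*)$, every small packing then covers all nodes. This is a contradiction, since some small packing misses $v-1$. □

The next lemma splits the problem among the blocks. It is a dual reading of dynamic programming on the block tree, in the spirit of [8,10].

**Lemma 3.** *Let $G$ be any graph, and let $w^tx\le b$ be valid for $SFP(G)$ with $w\ge0$. There are $\alpha,\sigma\ge0$ satisfying (C2) such that $\alpha(V)+\sum_Br_B\le b$, where $r_B$ is the maximum weight of a packing of $B$ for the weights*
$$c_B(S)=w(S)-\alpha(L)-\sigma_{v,B},\qquad S=(v,L).$$

*Proof.* Root each component at a node. A block is a *child* of its node nearest to the root. Let $G_B$ consist of $B$ and everything below it, and let $G_v$ be the union of the $G_B$ over the children $B$ of $v$.

Let $f(v)$ be the maximum weight of a star forest of $G_v$. Let $f_0(v)$ be the maximum when $v$ is isolated, and $f_c(v)$ the maximum when $v$ is a center, possibly isolated. Define $f_0(B)$ and $f_c(B)$ in $G_B$ in the same way, with respect to the parent node $v$ of $B$. Then $f_0(v)=\sum f_0(B)$ and $f_c(v)=\sum f_c(B)$, summed over the children of $v$. Put
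$$\alpha_v=f(v)-f_0(v),\qquad 
\sigma_{v,B}=\begin{cases}f_c(B)-f_0(B)&\text{if $B$ is a child of $v$,}\\ f(v)-f_c(v)&\text{otherwise.}\end{cases}$$
These numbers are non-negative and satisfy (C2).

Let $B$ be a child of $v$, and let $\mathcal P$ be a packing of $B$. For each $u\in B-v$, add a forest of $G_u$ attaining $f(u)$, $f_c(u)$ or $f_0(u)$, according as $u$ is uncovered, a center or a leaf in $\mathcal P$. We obtain a star forest of $G_B$ of weight
$$c_B(\mathcal P)+\sum_{u\in B-v}f(u)+\eta,$$
where $\eta$ is $0$, $\sigma_{v,B}$ or $\alpha_v$ according as $v$ is uncovered, a center or a leaf.

This weight is at most $f_0(B)+\eta$. In the first two cases this holds by definition. In the third, add forests attaining $f_0(B')$ for the other children $B'$ of $v$, and compare with $f(v)$. Therefore $r_B\le f_0(B)-\sum_{u\in B-v}f(u)$. Summing over all blocks gives
$$\sum_Br_B\le\sum_{v\text{ root}}f(v)-\alpha(V)\le b-\alpha(V).\qquad □$$

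**Lemma 4.** *If $w\ge0$ and $w^tx\le b$ has a certificate, then some labelled inequality with the same terms has coefficients at least $w$ and right-hand side at most $b$. If $w$ and the certificate are integral with entries at most $M$, the labels can be chosen integral and at most $2M$.*

*Proof.* Put $\beta_{uv}=\max\{0,w_{uv}-\alpha_u\}$. Let $S$ be a star of $B$ with center $v$ and $\beta(S)>0$. Apply (C1) to the substar formed by the leaves $u$ with $\beta_{uv}>0$. Since $h_B$ is monotone under inclusion, we get $\beta(S)-h_B(S)\le\sigma_{v,B}$. Thus the right-hand side of (2) is at most the given $\alpha_v$.

This right-hand side depends on $\beta$ only through the arcs entering $v$. It is continuous and unbounded in each of their labels, so we can raise one of them until (2) holds. For integral data we use unit steps, each of which adds $0$ or $1$ to the right-hand side. The resulting inequality (3) is as required, and (2) gives $\beta_{uv}\le\alpha_v+\mu_B$ for every arc $(u,v)$ of $B$. □

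We can now prove the main result.

**Theorem 2.** *Let $G$ be a cactus graph or, more generally, a graph in which every block is a cycle or has at most four nodes. Then $SFP(G)$ is completely described by the non-negativity inequalities and the labelled inequalities (3) whose labels are integers between $0$ and $2^{27m}$.*

*Proof.* By Theorem 1, it suffices to show that these inequalities imply every nontrivial facet $w^tx\le b$.

Take $\alpha,\sigma$ from Lemma 3. For each block $B$, apply Lemma 2 to $c_B$, obtaining prices $A^B$ and a term. Add $A^B_v$ to both $\sigma_{v,B}$ and $\alpha_v$, for all $v\in B$ and all $B$. This gives a certificate for $w^tx\le b$.

We next bound its entries. Fix the integers $p_B$. For each star with $h_B(S)>0$, replace (C1) by the two linear inequalities obtained by substituting $\mu_B$ and $\theta_B(S)-\nu_B$ for $h_B(S)$. For every other star, substitute $0$. Together with (1), (C2), (C3) and non-negativity, these inequalities define a pointed cone in the variables $(w,b,\alpha,\sigma,\theta,\mu,\nu)$.

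The cone contains our certificate, and each of its points is an inequality with a certificate. By (F), some extreme ray carries a positive multiple of our facet. By Cramer's rule and Hadamard's inequality, this ray has an integral generator whose entries are at most the product of the Euclidean norms of the rows. We estimate these norms.

- There are at most $5m$ stars. So (C1) gives at most $10m$ rows, each with at most twelve entries $\pm1$. They contribute at most $2^{20m}$.
- The row (C2) of $v$ has norm at most $\sqrt{\deg v+1}\le2^{(\deg v)/2}$. These rows contribute at most $2^m$.
- The row (1) of $B$ has norm at most $2|V(B)|+1\le8^{|E(B)|}$. These rows contribute at most $2^{3m}$.
- The row (C3) has norm at most $3m+1\le2^{2m}$.

The entries are thus at most $2^{26m}$, and Lemma 4 completes the proof. □

## 4 Facets of $SFP(G)$ in cactus graphs with short cycles

### 4.1 Triangular cactus graphs

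For these graphs the labels can be eliminated. We use the six *bricks* below. Values of $\alpha$ are listed in the order of the nodes, and weights on a triangle in the order $(uv,uz,vz)$. Arcs not listed have $\beta=0$.

| Brick | Block | $\alpha$ | Owned nodes | Arcs with $\beta=1$ | $w$ |
|---|---|---|---|---|---|
| $E_0$ | edge $uv$ | $(1,1)$ | none | none | $1$ |
| $E_1$ | edge $uz$ | $(1,0)$ | $u$ | $(z,u)$ | $1$ |
| $T_0$ | triangle $uvz$ | $(1,1,1)$ | none | none | $(1,1,1)$ |
| $T_1$ | triangle $uvz$ | $(2,1,1)$ | $u$ | $(v,u),(z,u)$ | $(2,2,1)$ |
| $T_2$ | triangle $uvz$ | $(1,1,1)$ | $u,v$ | $(u,v),(v,u)$ | $(2,1,1)$ |
| $T_3$ | triangle $uvz$ | $(1,1,0)$ | $u,v$ | $(z,u),(z,v)$ | $(1,1,1)$ |

A node with $\alpha=0$ is *idle*. A node that is neither idle nor owned in a brick is *shared* in it.

**Definition 4.** (Brick inequality) A *brick cactus* in $G$ is a connected subgraph $H$ with at least one edge, together with a positive multiple of a brick on each block of $H$, such that:

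1. the bricks agree on $\alpha$ at common nodes;
2. each idle node lies in only one block of $H$, and each other node is owned by exactly one brick;
3. every edge of $G$ joining two non-idle nodes of $H$ belongs to $H$.

Its *brick inequality* is $\sum_{e\in E(H)}w_ex_e\le\alpha(V(H))$.

Condition 1 determines the multiples up to a common factor. After scaling, all nonzero coefficients are powers of two. On $H$ we have $\alpha_v=\sum_u\beta_{uv}$ for every node, and $w_{uv}=\alpha_u+\beta_{uv}$ for every arc. Hence brick inequalities are valid.

**Lemma 5.** *If all blocks of $G$ are edges or triangles, then every valid inequality $w^tx\le b$ with $w\ge0$ has a certificate with zero terms.*

*Proof.* We follow the first step in the proof of Theorem 2. By linear programming duality, prices $A^B$ alone suffice if every fractional packing of $B$ has $c_B$-weight at most $r_B$. This is clear for an edge.

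For a triangle, a non-integral vertex of the fractional packing polytope puts $1/2$ on three one-edge stars, one for each edge. With $\gamma_v=\alpha_v-\sigma_{v,B}$, the star $(v,\{u\})$ has weight $w_{uv}-\alpha_u-\alpha_v+\gamma_v$. So a node $v$ maximizing $\gamma_v$ is a best center for both of its edges. These two stars have total weight $c_B(S)-\sigma_{v,B}\le r_B$, where $S$ is the full star at $v$. The third star also has weight at most $r_B$, and halving the sum gives the claim. □

**Theorem 3.** *If $G$ is a triangular cactus graph, then the nontrivial facets of $SFP(G)$ are exactly those defined by the brick inequalities.*

*Proof.* **Every nontrivial facet is a brick inequality.** Let $w^tx\le b$ be such a facet, with support graph $H$. Consider the cone $K$ of all $(w,\alpha,\sigma)$ on $H$ that satisfy $\sigma\ge0$, (C1) with zero terms, and (C2) with equality. Here $w$ may have any sign. Each point of $K$ gives a valid inequality with right-hand side $\alpha(V(H))$. By Lemma 5, after raising $\sigma$ if necessary, our facet is one of them.

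In a block $B$ of $H$, put $t_{uv}=\alpha_u+\alpha_v-w_{uv}$ and $\gamma_v=\alpha_v-\sigma_{v,B}$. The local constraints become
$$0\le\gamma_v\le\alpha_v,\qquad \gamma_v\le t_e\quad(e\ni v),\qquad \alpha_v+\gamma_v\le t_e+t_f .$$
The last one applies only to triangles, with $e,f$ the two edges at $v$. These constraints define a pointed cone $K_B$. In a vector of $K_B$, call $v$ idle if $\alpha_v=0$, owned if $\gamma_v=0<\alpha_v$, and shared if $\gamma_v=\alpha_v>0$.

We claim that on an extreme ray of $K_B$ every node is of one of these three types, and that an extreme ray with $w>0$ is a brick.

- *Case 1. $B$ is an edge.* An extreme ray either has a single nonzero coordinate $\alpha_v$, or has $t=1$ and $\gamma=\alpha\in\{0,1\}^2$. Those with $w>0$ are $E_1$ and $E_0$.
- *Case 2. $B$ is a triangle.* For fixed $t$ with $t_e\le t_f$, the pair $(\alpha_v,\gamma_v)$ ranges over the convex hull of $(0,0)$, $(t_e+t_f,0)$, $(t_f,t_e)$ and $(t_e,t_e)$. These corners are linear in $t$ as long as the order of its entries is fixed. Decomposing $t$ into level sets shows that an extreme ray has $t\in\{0,1\}^3$ and every node at a corner. So every node is idle, owned or shared.

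  Cutting the edges with $t_e=1$ apart at the non-shared nodes decomposes the vector further. Hence these edges form a single edge, a two-edge path with shared middle node, or the triangle with at most one non-shared node. With $w>0$, these possibilities give $T_3$, $T_2$, and $T_0$ or $T_1$, respectively.

By (F), our facet comes from a point $\xi$ on an extreme ray of $K$. Write the part of $\xi$ in each block $B$ as a sum of vectors on extreme rays of $K_B$. Choose one summand in one block, and move outwards along the block tree. Suppose that a summand has been chosen in $B$, and that further blocks are attached at $v\in B$.

- If $v$ is idle in this summand, put zero on everything beyond $v$.
- If $v$ is owned, then $\sigma_{v,B}>0$ in $\xi$. So every other block at $v$ has $\gamma_v>0$ in $\xi$, and we choose in it a summand sharing $v$.
- If $v$ is shared, then $\sigma_{v,B'}>0$ in $\xi$ for some $B'\ne B$. Choose a summand owning $v$ in $B'$ and, as in the previous case, summands sharing $v$ in the remaining blocks.

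Scale the chosen summands to agree on $\alpha$, and put zero on any other components of $H$. We obtain a nonzero $\xi'\in K$ with $\xi-\varepsilon\xi'\in K$ for small $\varepsilon>0$. Therefore $\xi$ is a multiple of $\xi'$. Since $w>0$ on $H$, the graph $H$ is connected, every block carries a brick, and conditions 1 and 2 hold.

Finally, extend $\beta$ by zero to $G$. The resulting labelled inequality agrees with our facet, except for a coefficient $\min\{\alpha_u,\alpha_v\}$ on each edge $uv\notin E(H)$. By (F) these coefficients vanish, which is condition 3.

**Every brick inequality defines a facet.** If $H$ is a single edge $e$, the inequality is $x_e\le1$. This is a facet because any two edges form a star forest. So assume that $H$ has at least two edges.

Call a star forest of $H$ *good* if every center $v$ has among its leaves all $u$ with $\beta_{uv}>0$. Good forests are tight. A forest of one block that satisfies this condition within the block extends to a good forest, as follows. Move outwards along the block tree, and suppose that a new block is entered at a node $a$.

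- If $a$ is a center, use the full star at $a$.
- If $a$ is a leaf, choose a neighbor $v$ in the new block with $\beta_{av}=0$. Such a neighbor exists because $a$ is not idle. Make $v$ a center, with the third node of the block, if any, as its leaf.

Starting from full stars, we see that for every arc $(u,v)$ of $H$, some good forest has $u$ as a leaf of $v$.

Every edge $e\notin E(H)$ can be added to some good forest. If at most one end of $e$ is in $H$, take a good forest in which that end is a center. Otherwise $e=av$ with $a$ idle, and $e$ closes a triangle with two bridges $au,uv$ of $H$. Starting from the star $(v,\{u\})$ leaves $a$ isolated, so $e$ can be added.

Thus every edge of $G$ lies in a tight forest, and our face lies in a nontrivial facet $w'^tx\le b'$ with $w'=0$ outside $H$. By Lemmas 4 and 5 and (F), this facet is a labelled inequality with zero terms and labels $\beta'$, where $\alpha'_v=\sum_u\beta'_{uv}$. It is tight on all good forests. Equality in the proof of Theorem 1 yields
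$$w'_{uv}=\alpha'_u+\beta'_{uv}\quad\text{for every arc $(u,v)$ of $H$}. \tag{7}$$
It also yields $\beta'_{av}=0$ whenever some good forest has $v$ as a center and $a$ not among its leaves. In particular, $\beta'$ vanishes outside $H$.

Let $(a,v)$ be an arc of $H$ with $\beta_{av}=0$, so that $a$ is not idle. If $a$ is a cut node of $H$, make it a leaf in another block and choose $v$ as the center when extending. This shows $\beta'_{av}=0$. Otherwise $a$ is owned by a triangle. For $T_1$ and $T_2$, start with $v$ isolated and $a$ a leaf of the third node, which gives the same conclusion.

Therefore $\beta'$ vanishes wherever $\beta$ does, except possibly inside bricks $T_3$ on arcs leaving non-cut nodes. In particular, every owned node receives all of its $\alpha'$ from its owner. We now apply (7) in each brick, with nodes named as in the table.

- In $E_0$ and $T_0$, all values of $w'$ and $\alpha'$ are equal. In $E_1$, we have $w'_{uz}=\alpha'_u$.
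- In $T_1$, we have $\alpha'_v=\alpha'_z=w'_{vz}$ and $w'_{uv}=w'_{uz}=\alpha'_u$. Also $\alpha'_u=\beta'_{vu}+\beta'_{zu}=2(\alpha'_u-\alpha'_v)$, so $\alpha'_u=2\alpha'_v$.
- In $T_2$, we have $\alpha'_u=\alpha'_v=\alpha'_z=w'_{uz}=w'_{vz}$ and $w'_{uv}=\alpha'_u+\alpha'_v$.
- In $T_3$, each full star has weight $\alpha'_u+\alpha'_v+\alpha'_z$, so the three edge weights are equal. If $u$ is a cut node, then $\beta'_{uv}=0$ and $\alpha'_u=w'_{uv}$. The same holds for $v$.

So in each brick, $w'$ and the values of $\alpha'$ at cut nodes are a common multiple of the corresponding values of $w$ and $\alpha$. The multiples agree across cut nodes. Hence $w'$ is proportional to $w$, and our face is a facet. □

### 4.2 4-cactus graphs

Once 4-cycles are allowed, facets can carry out arithmetic. Consider a graph with a root $\rho$ and positive edge weights $w$. Let $\mathcal O$, $\mathcal C$ and $\mathcal L$ be the sets of heaviest star forests among those in which $\rho$ is, respectively, isolated, a center (possibly isolated), and of degree exactly one. Let $f_{\mathcal O},f_{\mathcal C},f_{\mathcal L}$ be their weights.

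**Definition 5.** (Gadget) A rooted weighted 4-cactus graph is a *gadget of slope* $s\in(0,1]$ if
$$f_{\mathcal L}=f_{\mathcal O}+1,\qquad f_{\mathcal C}=f_{\mathcal O}+s,$$
and every weight vector $w'$ that is constant on each of $\mathcal O,\mathcal C,\mathcal L$ is a multiple of $w$.

A single edge of weight $1$ is a gadget of slope $1$.

**Lemma 6.**

1. *There is a gadget of slope $2/3$.*
2. *Identifying the roots of gadgets of slopes $s$ and $q$, with $s+q\le1$, gives a gadget of slope $s+q$. If $s+q=1$, its weight vector defines a facet of its star forest polytope.*
3. *Let two gadgets have slopes $s$ and $q$, with $sq<1$. Take a triangle $\rho uv$ with $w_{uv}=w_{\rho v}=1$ and $w_{\rho u}=1+q-sq$. Attach the first gadget by its root at $u$, with its weights multiplied by $q$. Attach the second at $v$, unchanged. The result is a gadget of slope $1-sq$.*

*Proof.* (1) Take the cycle $\rho uzv$ with pendant edges $uu'$ and $vv'$. Give weight $3$ to $\rho u,\rho v$, weight $2$ to $uz,vz$, and weight $1$ to $uu',vv'$. The three optima are $4$, $6$ and $7$, and the families include the following forests:

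- in $\mathcal O$: $\{uz,vz\}$, $\{uu',uz,vv'\}$, $\{uu',vz,vv'\}$;
- in $\mathcal C$: $\{\rho u,\rho v\}$, $\{\rho u,vz,vv'\}$, $\{\rho v,uz,uu'\}$;
- in $\mathcal L$: $\{\rho u,uu',uz,vv'\}$, $\{\rho v,uu',uz,vv'\}$.

If $w'$ is constant on each family, then
$$w'_{uz}=w'_{vz}=w'_{uu'}+w'_{vv'},\qquad w'_{uz}+w'_{uu'}=w'_{\rho u}=w'_{\rho v}=w'_{vz}+w'_{vv'}.$$
So $w'$ is a multiple of $w$. Dividing all weights by $3$ gives the gadget.

(2) The new families are $\mathcal O=\mathcal O_1\times\mathcal O_2$, $\mathcal C=\mathcal C_1\times\mathcal C_2$ and $\mathcal L=(\mathcal L_1\times\mathcal O_2)\cup(\mathcal O_1\times\mathcal L_2)$, which gives the slope. A vector $w'$ that is constant on $\mathcal C$ and on $\mathcal L$ is constant on all six old families. So it equals $\kappa_i$ times the weights on the $i$-th gadget, and comparing the two parts of $\mathcal L$ gives $\kappa_1=\kappa_2$.

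If $s+q=1$, all members of $\mathcal C\cup\mathcal L$ are maximum weight star forests. We have just shown that their incidence vectors lie on only one hyperplane, so they span a facet.

(3) Subtract the values $f_{\mathcal O}$ of the two attached gadgets. The gadget at $u$ then contributes at best $0$, $sq$ or $q$, according as $u$ is a leaf, a center or uncovered in the packing of the triangle. The gadget at $v$ contributes $0$, $q$ or $1$. Checking the packings of the triangle gives the optima below. Each triple lists the triangle edges and the families used at $u$ and $v$.

| Family | Weight | Some members |
|---|---|---|
| $\mathcal O$ | $1+q$ | $(\emptyset;\mathcal L,\mathcal L)$, $(\{uv\};\mathcal O,\mathcal C)$ |
| $\mathcal C$ | $2+q-sq$ | $(\{\rho u\};\mathcal O,\mathcal L)$, $(\{\rho u,\rho v\};\mathcal O,\mathcal O)$ |
| $\mathcal L$ | $2+q$ | $(\{\rho u\};\mathcal C,\mathcal L)$, $(\{\rho u,uv\};\mathcal C,\mathcal O)$, $(\{\rho v,uv\};\mathcal O,\mathcal C)$ |

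The slope is thus $1-sq$. Let $w'$ be constant on each new family. All six old families occur in the table. Hence $w'$ is $\kappa$ times the original weights of the first gadget and $\lambda$ times those of the second, for some $\kappa,\lambda$. The table then gives
$$\kappa+\lambda=w'_{uv}+q\lambda,\qquad w'_{\rho v}=\lambda,\qquad w'_{uv}=\lambda,\qquad w'_{\rho u}+s\kappa=w'_{\rho v}+q\lambda .$$
Therefore $\kappa=q\lambda$ and $w'=\lambda w$. □

**Theorem 4.** *Let $a_1,\dots,a_k$ and $d$ be positive integers with $\sum_ia_i<3^d$. There are a 4-cactus graph $G$ with $O(kd)$ edges and a facet of $SFP(G)$ whose coefficients on $k$ of the edges are positive and proportional to $a_1,\dots,a_k$. Consequently, the bound $2^{27m}$ in Theorem 2 cannot be replaced by $2^{o(m)}$, even for 4-cactus graphs.*

*Proof.* Apply Lemma 6(3) with a single edge as the first gadget. This turns a slope $q<1$ into $1-q$. It keeps the old weights and creates a pendant edge of weight $q$. Call this operation *complementation*.

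Complementing the gadget of slope $2/3$ gives slope $1/3$. Using the latter as the first gadget in Lemma 6(3), and then complementing, turns any slope $q$ into $q/3$ at the cost of $O(1)$ edges. By Lemma 6(2), we can also add $1/3$ or $2/3$ at that cost. Following the ternary digits, we obtain a gadget of slope $j/3^d$ with $O(d)$ edges for every $0<j<3^d$.

Put $s_i=a_i/3^d$. Complementing twice gives a gadget of slope $s_i$ that contains an edge of weight $s_i$. Identify the roots of these $k$ gadgets and of one gadget of slope $1-\sum_is_i$. By Lemma 6(2), the resulting weights define the required facet.

For $(a_1,a_2)=(1,3^{d-1})$, we get two coefficients with ratio $2^{\Omega(m)}$. A labelled inequality with integer labels at most $M$ has integer coefficients at most $(m+1)M$. Hence $M\ge2^{\Omega(m)}$ is necessary. □

## 5 Conclusions

We have given a finite linear description of the star forest polytope, in the edge variables, for all graphs whose blocks are cycles or have at most four nodes. This corrects the description stated in [9] and extends it to every cactus graph. For triangular cactus graphs we determined all facets, and their nonzero coefficients can be scaled to powers of two. With 4-cycles, arbitrary positive rational ratios occur.

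We have not determined which labellings define facets of a general cactus graph. This question remains open, as does a description for larger classes such as outerplanar graphs.
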